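# A SHORT PROOF OF THE LIMIT THEOREM FOR TRIMMED PENALIZED MINIMUM AVERAGE VARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of root-$n$ consistency, selection consistency and the limit law of the penalized minimum average variance estimator of Wang, Xu and Zhu (2013). The setting is theirs: a random sample, smoothness and moment conditions, at most three indices, a Gaussian kernel and a root-$n$ consistent initial estimator. The printed theorem needs repair. We correct a scale factor and a sign, minimize over an identifiable parameter space, and trim a vanishing fraction of the local fits. An example with three indices shows that the conclusion can fail without trimming. The kernel expansions that the original proof quotes are derived here from Bernstein's inequality, and the three assertions then follow from three comparisons of the criterion.

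*Key words and phrases:* Group bridge, local linear smoothing, multi-index model, oracle property, trimming.

## 1. Introduction

Suppose that the mean of a response $Y$ depends on a predictor $X\in\mathbb R^p$ only through $d$ linear combinations. Minimum average variance estimation (MAVE, Xia et al. (2002)) recovers these combinations by local linear fitting. To discard irrelevant predictors at the same time, Wang, Xu and Zhu (2013), hereafter WXZ, added the group bridge penalty of Huang et al. (2009) to one MAVE step. Their Theorem 1 gives the rate, the sparsity and the limit law of the resulting estimator, P-MAVE, for $d\le3$.

Their proof takes the expansions of the score and Hessian from lemmas of Wang and Xia (2008). It then uses a variational form of the penalty and Karush-Kuhn-Tucker conditions for sparsity, and the argmin theorem of Kim and Pollard (1990) for the limit law. We know of no other proof. Wang, Xu and Zhu (2015) later described the theory as established only for a single index, because its eigenvalue condition was in doubt for $d>1$.

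In this paper we prove all three assertions for $d\le3$, after the repairs listed in Section 2.2, and use none of those tools. Two observations shorten the argument. First, local residuals are orthogonal to linear functions of the index. We may therefore subtract tangent planes from both $X$ and $Y$, after which one uniform bound and a variance calculation give the expansions. Second, the parameter space is a graph over a linear space in which the irrelevant rows are free coordinates. It then suffices to compare the estimator with the truth, with its own truncation, and with the minimizer of a convex function.

Several ingredients are borrowed. Removing conditional means from both variables goes back to Robinson (1988), and trimmed MAVE criteria are analyzed by Xia (2007). The limiting criterion comes from Knight and Fu (2000) and Huang et al. (2009). Our first two comparisons follow the treatment of the bridge estimator in Radchenko (2008, Section 5), and the third is a convexity argument in the manner of Hjort and Pollard (1993).

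Section 2 defines the estimator and Section 3 states the results. Section 4 explains the need for trimming, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. The MAVE step

Let $(y_i,x_i)$, $i=1,\dots,n$, be a random sample from
$$Y=g(B_0^TX)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad B_0^TB_0=I_d .$$
The rotation $D_0$ of WXZ is absorbed into $B_0$. We identify a $p\times d$ matrix $B$ with the vector $\beta=\mathrm{vec}(B^T)$ of its rows $\beta_1,\dots,\beta_p$. The rows of $B_0$ in $A_1=\{1,\dots,q\}$ are nonzero, and those in $A_2=\{q+1,\dots,p\}$ vanish.

Given an initial estimator $\tilde B$, put $x_{ij}=x_i-x_j$, $K_h(\cdot)=h^{-d}K(\cdot/h)$, and
$$\hat f_j=\frac1n\sum_iK_h(\tilde B^Tx_{ij}),\qquad \tilde w_{ij}=\frac{K_h(\tilde B^Tx_{ij})}{n\hat f_j}.$$
Let $(\tilde a_j,\tilde b_j)$ minimize $\sum_i(y_i-a-b^T\tilde B^Tx_{ij})^2\tilde w_{ij}$.

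### 2.2. The penalized criterion

Fix a Lipschitz function $\rho$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\rho_j=\rho(\hat f_j/t_n)$, where $t_n\to0$ slowly, for instance $t_n=1/\log n$. For $\gamma\in(0,1)$ and $\lambda_n>0$, define
$$L_n(\beta)=\frac12\sum_j\rho_j\sum_i(y_i-\tilde a_j-\tilde b_j^TB^Tx_{ij})^2\tilde w_{ij},\qquad
\Psi_n(\beta)=L_n(\beta)+\lambda_n\sum_{k=1}^p\|\beta_k\|_1^\gamma .$$
The parameter space $\Theta$ is a $C^1$ manifold of dimension $pd-d^2$ through $\beta_0$. Its tangent space at $\beta_0$ is denoted by $T$, and is the range of the Jacobian $J_0$ of WXZ. Examples are the unit sphere when $d=1$ and, in general, the orthonormal matrices subject to a rule that fixes the rotation.

Our formulation differs from the printed one in four respects.

1. *Scale.* WXZ print the factor $1/(2n)$ in place of $1/2$. The loss is then bounded, whereas their proof and their rates for $\lambda_n$ treat it as being of order $n$.
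2. *Parameter space.* Their proof works in a chart of dimension $pd-d^2$, but their limit is stated as a minimizer over all of $\mathbb R^{qd}$. There the limiting criterion is constant along $\beta_{0A_1}$ if $\lambda_0=0$, and unbounded below along $-\beta_{0A_1}$ if $\lambda_0>0$. We keep the chart in the statement.
3. *Sign.* The score involves $X-E(X\mid B_0^TX)$, which is the negative of their $\nu_{B_0}(X)$. This matters for the joint law of $(G_1,G_2)$ below, and the convergence to this pair must be joint.
4. *Trimming.* WXZ take $\rho_j\equiv1$; see Section 4. Since $t_n\to0$, our trimming leaves no trace in the limit.

## 3. Asymptotic Theory

Write $Z=B_0^TX$, $\mu(z)=E(X\mid Z=z)$, $\Sigma(z)=\mathrm{cov}(X\mid Z=z)$ and $\xi=X-\mu(Z)$, with sample values $z_i$ and $\xi_i$. Set
$$W=E\{\xi\xi^T\otimes\nabla g(Z)\nabla g(Z)^T\},\qquad \zeta_n=\frac1{\sqrt n}\sum_i\epsilon_i\,\xi_i\otimes\nabla g(z_i).$$
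Let $W_{1\cdot}$ consist of the first $qd$ rows of $W$, and let $W_{11}$ be its leading $qd\times qd$ block. Define
$$N=\{\mathrm{vec}((B_0A)^T):A\in\mathbb R^{d\times d}\},\qquad T_1=\{u\in\mathbb R^{qd}:(u,0)\in T\}.$$
Since $B_0^T\xi=0$, the space $N$ is orthogonal to $\zeta_n$ and to the range of $W$. The initial estimator is arbitrary, subject to

(A) $\ \tilde\beta-\beta_0=O_P(n^{-1/2})$.

**Proposition 1.** *Let $d\le3$, and assume* (A) *and conditions* (C1)–(C4) *of the Appendix. For all $u\in\mathbb R^{pd}$,*
$$L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)=-s_n^Tu+u^TW_nu,$$
*where*
$$W_n=W+o_P(1),\qquad s_n=W\sqrt n(\tilde\beta-\beta_0)+\zeta_n+o_P(1).\tag{3.1}$$

**Theorem 1.** *Let $\gamma\in(0,1)$, $d\le3$ and $\lambda_n=O(\sqrt n)$, and assume* (A) *and* (C1)–(C5). *There is a fixed compact neighborhood $\Theta_0$ of $\beta_0$ in $\Theta$ such that any minimizer $\hat\beta$ of $\Psi_n$ over $\Theta_0$ has the following properties.*

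(i) *$\|\hat\beta-\beta_0\|=O_P(n^{-1/2})$. In particular, with probability tending to one, $\hat\beta$ is a local minimizer of $\Psi_n$ on $\Theta$.*

(ii) *If $\lambda_nn^{-\gamma/2}\to\infty$, then $P(\hat\beta_{A_2}=0)\to1$.*

(iii) *If, in addition, $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$ and $(\sqrt n(\tilde\beta-\beta_0),\zeta_{nA_1})\to_L(G_1,G_2)$, then*
$$\sqrt n(\hat\beta_{A_1}-\beta_{0A_1})\to_L\operatorname*{argmin}_{u\in T_1}V(u;\,W_{1\cdot}G_1+G_2),$$
*where the minimizer is unique and*
$$V(u;s)=-s^Tu+u^TW_{11}u+\lambda_0\gamma\sum_{k=1}^q\|\beta_{0k}\|_1^{\gamma-1}\sum_{l=1}^d\{u_k^l\,\mathrm{sign}(\beta_{0k}^l)+|u_k^l|I(\beta_{0k}^l=0)\}.$$
*When $\lambda_0=0$, the limit is the solution in $T_1$ of $2W_{11}u=W_{1\cdot}G_1+G_2$. If also $T=N^\perp$, it equals $\frac12W_{11}^+(W_{1\cdot}G_1+G_2)$, with $W_{11}^+$ the Moore-Penrose inverse.*

The equality $T=N^\perp$ holds for the unit sphere when $d=1$, and in general for the orthonormal matrices $B$ with $B_0^TB$ symmetric. The oracle property, which WXZ state for $d=1$, follows for all $d\le3$.

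**Corollary 1.** *Under the conditions of Theorem* 1(ii), *let $\lambda_n=o(\sqrt n)$ and $T=N^\perp$. Suppose that $\tilde\beta$ is a fixed point of the unpenalized step, in the sense that $\nabla L_n(\tilde\beta)=0$. Then $\sqrt n(\hat\beta_{A_1}-\beta_{0A_1})\to_LW_{11}^+G_2$, where $G_2$ is the normal limit of $\zeta_{nA_1}$.*

**Remark 1.** Condition (C5) asks that $W$ be positive definite on $T$. It holds whenever $T\cap N=\{0\}$ and $E\{\nabla g(Z)\nabla g(Z)^T\}$ is nonsingular. Indeed, if $B_0^T\Gamma=0$, the quadratic form of $W$ at $\mathrm{vec}(\Gamma^T)$ is $E\{\nabla g^T\Gamma^T\Sigma(Z)\Gamma\nabla g\}$. As $X$ has a density, $\Sigma(Z)$ is almost surely positive definite on the orthogonal complement of the columns of $B_0$. The form thus vanishes only at $\Gamma=0$, so $\ker W=N$.

## 4. An Example Without Trimming

Take $p=5$, $q=4$ and $d=3$. Let $X$ have density proportional to $(1-\|x\|^2)_+^{1002}$, let $g(z)=\|z\|^2$, and let $\epsilon$ be an independent fair sign. Use the Gaussian kernel, $h=n^{-1/7}$ and $\Theta=\beta_0+N^\perp$.

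The first two conditional moments of $X$ given $B^TX$ are polynomials in $B^TX$, with coefficients smooth in $B$. Together with Remark 1, this shows that all the regularity conditions of WXZ hold.

**Proposition 2.** *In this model take $\rho_j\equiv1$ and $\lambda_n=o(\sqrt n)$. There is an initial estimator with $\sqrt n(\tilde\beta-\beta_0)\to0$ for which $\|W_n\|\to\infty$ in probability. For this estimator, no sequence of local minimizers of $\Psi_n$, on $\Theta$ or on $\mathbb R^{pd}$, satisfies the conclusions of both* (ii) *and* (iii).

The cause is an isolated group of four nearly coplanar index values, which produces an enormous local slope. The example plays no part in the proof of Theorem 1.

## 5. Concluding Remarks

We have not proved the untrimmed statement printed by WXZ. By Proposition 2 it can fail for $d=3$, and we leave it open for $d\le2$. Trimming enters only through Proposition 1, however. Our proof of Theorem 1 applies unchanged to any quadratic loss satisfying (3.1), which is the input that the original proof takes from the literature. We have not considered the choice of $\lambda_n$ by BIC.

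## Appendix

**Regularity Conditions.** Below, $\kappa>0$ is a small absolute constant, fixed in the next paragraph.

(C1) $X$ is bounded, and its density has bounded second derivatives on $\mathbb R^p$.

(C2) $E|Y|^{1+2/\kappa}<\infty$.

(C3) The derivatives of $g$ up to order three are bounded on bounded subsets of $\mathbb R^d$.

(C4) $K$ is the standard Gaussian density on $\mathbb R^d$, $h\asymp n^{-1/(d+4)}$, and $n^{-\kappa}\le t_n\to0$.

(C5) $W$ is positive definite on $T$.

Apart from the trimming level, these are the conditions of WXZ with some unneeded smoothness omitted.

**Notation.** Put $\ell=n^\kappa$. We write $O^*(a)$ for a quantity bounded by $\ell^Ca$, uniformly in all indices and parameters, with probability tending to one. Here $C$ is an absolute constant that does not depend on $\kappa$. Finitely many such constants occur, and we choose $\kappa$ so that $\ell^Ch^{1/2}\to0$ for each of them. With $r=h^{(d+1)/2}$,
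$$(nh^d)^{-1}\asymp h^4,\qquad h^2\le r\le h,\qquad n^{-1/2}=O(hr),\qquad O^*(h^2r)=o_P(n^{-1/2}).$$
The inequality $h^2\le r$ is the only use of $d\le3$. By (C2) and a union bound, $\max_i|\epsilon_i|$ and $\max_iE(\epsilon_i^2\mid x_i)$ are $O^*(1)$.

Let $f$ be the density of $Z$. Integrating (C1) over the fibers of $Z$ shows that $f$, $f\mu$ and $fE(XX^T\mid Z=\cdot\,)$ have bounded second derivatives. So $\mu$ and $\Sigma$ are bounded, and their first two derivatives are $O^*(1)$ on $\{f\ge t_n/4\}$. At a point $z$ with $f(z)\ge t_n/2$, their Taylor remainders therefore obey the usual bounds with $O^*(1)$ constants. At distances of order $t_n$ or more from $z$, these bounds follow from boundedness alone.

Let $x$ range over the support of $X$, and let $B=B_0+\Delta$ with $\|\Delta\|\le\ell/\sqrt n$. By (A), this range contains $\tilde B$ with probability tending to one. Put
$$z=B_0^Tx,\quad U=\frac{B^T(X-x)}h,\quad U_0=\frac{Z-z}h,\quad \omega=h^{-d}K(U),\quad \omega_0=h^{-d}K(U_0).$$
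Let $P_n$ and $P$ denote sample and population means. A family of functions $\varphi(X)$, indexed by $(B,x)$, has *size* $m$ if
$$\|\varphi\|\le O^*(m)\,h^{-d}\exp(-\|U_0\|^2/4)$$
and $\varphi$ is Lipschitz in $(B,x)$ with constant at most a power of $n$. Here $m$ is a power of $h$. The derivative bounds above give the Lipschitz property for every family used below.

**Lemma 1.** *If $\varphi$ has size $m$, then $P\varphi=O^*(m)$, $P_n\varphi-P\varphi=O^*(mh^2)$ and $P_n(\varphi\epsilon)=O^*(mh^2)$.*

**Proof.** Since $f$ is bounded, $P\|\varphi\|=O^*(m)$ and $P\|\varphi\|^2=O^*(m^2h^{-d})$. Also $\varphi=O^*(mh^{-d})$ and $nh^d\asymp h^{-4}$. At a fixed index, Bernstein's inequality therefore gives a deviation $O^*(mh^2)$ outside an event of probability $O(e^{-c\log^2n})$. A union bound over a net of polynomial cardinality makes this uniform.

The same argument applies to $\varphi\epsilon I(|\epsilon|\le\ell)$, which agrees with $\varphi\epsilon$ on the sample with probability tending to one. By (C2), its mean is $-P\{\varphi\epsilon I(|\epsilon|>\ell)\}=O^*(mh^{-d}n^{-2})$. $\square$

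**Proof of Proposition 1.** Let
$$c_j=\sum_i\tilde w_{ij}x_{ij}(y_i-\tilde a_j-\tilde b_j^T\tilde B^Tx_{ij}),\qquad S=\frac1n\sum_j\rho_j\,c_j\otimes\tilde b_j .$$
Expanding the square in $L_n$ gives the stated identity with
$$W_n=\frac1{2n}\sum_{j,i}\rho_j\tilde w_{ij}\,x_{ij}x_{ij}^T\otimes\tilde b_j\tilde b_j^T,\qquad s_n=\sqrt n\,S+2W_n\sqrt n(\tilde\beta-\beta_0).$$
It suffices to show that $W_n\to W$ in probability and that
$$\sqrt n\,S=\zeta_n-W\sqrt n(\tilde\beta-\beta_0)+o_P(1).\tag{A.1}$$

*Step I: one local fit.* Let $b$ and $c$ be the versions of $\tilde b_j$ and $c_j$ with $(B,x)$ in place of $(\tilde B,x_j)$. Since $U-U_0=O^*(r)$, the function $\omega-\omega_0$ has size $r$. Hence
$$P_n\omega=P\omega_0+O^*(r)=f(z)+O^*(r).\tag{A.2}$$
Now let $f(z)\ge t_n/2$, and suppress the argument $z$ of $f$, $\Sigma$ and $\nabla g$. Subtract tangent planes from $Y$ and $X$:
$$e=Y-g(z)-h\nabla g^TU,\qquad \eta=X-\mu(z)-h\mu'(z)U.$$
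Then $e=\epsilon+\delta$, where
$$\delta=\{g(Z)-g(z)-\nabla g^T(Z-z)\}-(X-x)^T\Delta\nabla g .$$
Both $\delta$ and $\eta-\xi$ are $O^*\{h^2(1+\|U_0\|^2)\}$. In the products below, replacing $(\omega,U,\eta)$ by $(\omega_0,U_0,\xi)$ thus makes a change of size $r$, or of size $h^2r$ when $\delta$ is a factor.

Write $\bar U=(1,U^T)^T$. Lemma 1 and $E(\xi\mid Z)=0$ give
$$M:=P_n(\omega\bar U\bar U^T)=fI+O^*(h),\qquad P_n(\omega\bar Ue)=O^*(h^2),\qquad P_n(\omega\eta\bar U^T)=O^*(r).$$
Put $\alpha_1(z)=P_n(\omega_0\xi\epsilon)$ and $\alpha_2(z)=P_n(\omega_0U_0\epsilon)$, both of which are $O^*(h^2)$. Lemma 1 also gives
$$P_n(\omega Ue)=\alpha_2+P(\omega_0U_0\delta)+O^*(h^2r),\qquad P_n(\omega\eta e)=\alpha_1+P(\omega_0\xi\delta)+O^*(h^2r).$$
The third moments of $K$ vanish, so $P(\omega_0U_0\delta)=O^*(h^3+n^{-1/2})=O^*(hr)$. Conditioning on $Z$ gives
$$P(\omega_0\xi\delta)=-P(\omega_0\xi\xi^T)\Delta\nabla g=-f\Sigma\Delta\nabla g+O^*(h^2r).$$

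The vector $h(b-\nabla g)$ is the slope part of $M^{-1}P_n(\omega\bar Ue)$. The local residuals are $\omega$-orthogonal to $\bar U$, and $X-x-\eta$ is linear in $\bar U$, so
$$(P_n\omega)\,c=P_n(\omega\eta e)-P_n(\omega\eta\bar U^T)M^{-1}P_n(\omega\bar Ue).$$
Substituting the estimates above, we obtain
$$b=\nabla g+\frac{\alpha_2}{hf}+O^*(r),\qquad c=\frac{\alpha_1}f-\Sigma\Delta\nabla g+O^*(h^2r).\tag{A.3}$$
In particular, $b-\nabla g=O^*(h)$ and $c=O^*(h^2)$.

*Step II: the Hessian.* Let $\tau=\rho(f/t_n)$. By (A.2), $\rho_j=\tau(z_j)+O^*(r)$, and both $\rho_j$ and $\tau(z_j)$ vanish when $f(z_j)<t_n/2$. For the other $j$, Lemma 1 gives
$$\sum_i\tilde w_{ij}x_{ij}x_{ij}^T=\Sigma(z_j)+\xi_j\xi_j^T+O^*(h).$$
Therefore
$$W_n=\frac1{2n}\sum_j\tau(z_j)\{\Sigma(z_j)+\xi_j\xi_j^T\}\otimes\nabla g(z_j)\nabla g(z_j)^T+O^*(h).$$
The summands are bounded and $\tau(Z)\to1$ almost surely, so $W_n\to W$ in probability.

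*Step III: the score.* Take $\Delta=\tilde B-B_0$. By (A.3),
$$S=\frac1n\sum_j\Big[\tau\Big(\frac{\alpha_1}f-\Sigma\Delta\nabla g\Big)\otimes\Big(\nabla g+\frac{\alpha_2}{hf}\Big)\Big](z_j)+O^*(h^2r).$$
We have $(\Sigma\Delta\nabla g)\otimes\nabla g=(\Sigma\otimes\nabla g\nabla g^T)(\tilde\beta-\beta_0)$ and $\alpha_2/h=O^*(h)$. So the terms containing $\Delta$ sum to $-W(\tilde\beta-\beta_0)+o_P(n^{-1/2})$. The other terms are
$$\frac1n\sum_i\epsilon_i\,\xi_i\otimes F_i+\frac1{n^2}\sum_{i,k}\epsilon_i\epsilon_k\,\xi_i\otimes F_{ik},\tag{A.4}$$
where
$$F_i=\frac1n\sum_j\frac{\tau\nabla g}f(z_j)K_h(z_i-z_j),\qquad
F_{ik}=\frac1{nh}\sum_j\frac\tau{f^2}(z_j)K_h(z_i-z_j)K_h(z_k-z_j)\frac{z_k-z_j}h .$$
These coefficients depend on the predictors only. The functions $\tau\nabla g$ and $\tau/f$ have Lipschitz constants $O^*(1)$.

Lemma 1 gives $F_i=(\tau\nabla g)(z_i)+O^*(h)$. Given the predictors, $\sqrt n$ times the first sum in (A.4) differs from $\zeta_n$ by a centered variable whose second moment is
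$$\frac1n\sum_iE(\epsilon_i^2\mid x_i)\,\|\xi_i\|^2\|F_i-\nabla g(z_i)\|^2=o_P(1).$$

For the diagonal of the second sum, Lemma 1 and the oddness of $uK^2(u)$ give
$$h^{d+1}F_{ii}=-\int\frac\tau f(z_i+hu)\,uK^2(u)\,du+O^*(h^2)=O^*(h).$$
The diagonal thus contributes $O^*\{(nh^d)^{-1}\}=O^*(h^4)=o_P(n^{-1/2})$.

Off the diagonal, use $K(u)K(v)\|v\|\le C\exp(-\|u\|^2/4-\|u-v\|^2/8)$. Two applications of Lemma 1 yield
$$\|F_{ik}\|\le O^*(h^{-d-1})\exp\Big(-\frac{\|z_i-z_k\|^2}{8h^2}\Big),\qquad \sum_{i\ne k}\|F_{ik}\|^2=O^*(n^2h^{-d-2}).$$
Given the predictors, the products $\epsilon_i\epsilon_k$, $i<k$, are centered and uncorrelated. The off-diagonal part therefore has conditional second moment $O^*(n^{-2}h^{-d-2})=O^*(h^2/n)$, and is $o_P(n^{-1/2})$. This proves (A.1). $\square$

**Proof of Theorem 1.** Since $WN=0$, condition (C5) and a dimension count give $\mathbb R^{pd}=T\oplus N$ and $\ker W=N$. By the inverse function theorem, $\Theta$ near $\beta_0$ is a graph
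$$\beta=\beta_0+v+a(v),\qquad v\in N^\perp,$$
where $a$ is $C^1$, takes values in $N$, and has $a(0)=0$. Let $\Theta_0$ be the image of a closed ball so small that the rows in $A_1$ stay away from zero.

Put $t=\sqrt n\,v$ and $u=\sqrt n(\beta-\beta_0)=t+\sqrt n\,a(t/\sqrt n)$. The map $t\mapsto u$ is Lipschitz uniformly in $n$. Vectors in $N$ vanish on $A_2$ and are annihilated by $W$, so
$$u_{A_2}=t_{A_2},\qquad u^TWu=t^TWt\ge c_0\|t\|^2$$
for some $c_0>0$. By Proposition 1,
$$\Psi_n(\beta)-\Psi_n(\beta_0)=H_n(t)+\lambda_nn^{-\gamma/2}\sum_{k>q}\|t_k\|_1^\gamma,\tag{A.5}$$
where
$$H_n(t)=-s_n^Tu+u^TW_nu+\lambda_n\sum_{k\le q}\big(\|\beta_{0k}+u_k/\sqrt n\|_1^\gamma-\|\beta_{0k}\|_1^\gamma\big).$$
Here $s_n=O_P(1)$, and the last term of $H_n$ has Lipschitz constant $O(\lambda_n/\sqrt n)=O(1)$. Let $\hat t$ correspond to $\hat\beta$.

*Step I: comparison with the truth.* The value of (A.5) at $t=0$ is zero. Hence
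$$0\ge H_n(\hat t)\ge\{c_0-o_P(1)\}\|\hat t\|^2-O_P(1)\|\hat t\|.$$
So $\hat t=O_P(1)$, which proves (i).

*Step II: comparison with the truncation.* The point $t^\circ=(\hat t_{A_1},0)$ lies in $N^\perp$ and is no longer than $\hat t$, so it is admissible. On the ball of radius $\|\hat t\|$, the function $H_n$ has Lipschitz constant $O_P(1)$. Since $\sum_{k>q}\|t_k\|_1^\gamma\ge\|t_{A_2}\|^\gamma$,
$$\lambda_nn^{-\gamma/2}\|\hat t_{A_2}\|^\gamma\le H_n(t^\circ)-H_n(\hat t)\le O_P(1)\|\hat t_{A_2}\|.$$
On the event $\hat t_{A_2}\ne0$, this forces $\lambda_nn^{-\gamma/2}\le O_P(1)\|\hat t\|^{1-\gamma}=O_P(1)$. The probability of that event therefore tends to zero, which proves (ii).

*Step III: comparison with the convex minimizer.* The function $V(\cdot\,;s)$ is strongly convex on $T_1$. It has a unique minimizer $u^*(s)$ there, and for some $c_1>0$,
$$V(u;s)-V(u^*(s);s)\ge c_1\|u-u^*(s)\|^2,\qquad u\in T_1.\tag{A.6}$$
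Adding two such inequalities shows that $u^*$ is Lipschitz in $s$.

The linear map $Jt=\{t+a'(0)t\}_{A_1}$ sends $E_1=\{t\in N^\perp:t_{A_2}=0\}$ bijectively onto $T_1$. Uniformly on bounded subsets of $E_1$, we have $u_{A_1}\to Jt$ and
$$H_n(t)=V(Jt;s_{nA_1})+o_P(1).$$
The second statement follows from (3.1) by taking the directional derivative of the penalty at $\beta_{0A_1}$.

Choose $t^*\in E_1$ with $Jt^*=u^*(s_{nA_1})$, and note that $t^*=O_P(1)$. With probability tending to one, $\hat t\in E_1$ and $H_n(\hat t)\le H_n(t^*)$. Then (A.6) gives $J\hat t-Jt^*=o_P(1)$, and hence
$$\sqrt n(\hat\beta_{A_1}-\beta_{0A_1})=u^*(s_{nA_1})+o_P(1).\tag{A.7}$$
The limit law follows from (3.1) and the continuity of $u^*$.

Finally, let $\lambda_0=0$ and regard $N$ as a subspace of $\mathbb R^{qd}$. Then $\mathbb R^{qd}=T_1\oplus N$ and $\ker W_{11}=N$. The vector $s=W_{1\cdot}G_1+G_2$ is orthogonal to $N$, so $V(\cdot\,;s)$ is constant along $N$. Its minimizer on $T_1$ is thus a global minimizer, and solves $2W_{11}u=s$. If $T=N^\perp$, then $T_1$ is the range of $W_{11}$, and $u=W_{11}^+s/2$. $\square$

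**Proof of Corollary 1.** Here $S=0$, so (A.1) and (3.1) give $s_n=2\zeta_n+o_P(1)$. Apply (A.7), whose proof did not use the existence of $G_1$. $\square$

**Proof of Proposition 2.** Let $b_*$ be a unit vector that has last entry zero and is orthogonal to the columns of $B_0$. Put $Z^*=b_*^TX$, and write $Z^3$ for the third coordinate of $Z$. Set $\iota=1/1750$ and $\theta=n^{-0.55}$.

We have $f(z)\propto(1-\|z\|^2)_+^{1003}$. The shell $n^{-\iota}\le1-\|z\|^2\le2n^{-\iota}$ contains of order $n^{3/7-4\iota}$ disjoint cubes of side $n^\iota h$, each with probability of order $1/n$. Call a cube *bad* if it contains exactly four of the $z_i$, say $z_1,\dots,z_4$, and the following hold.

(a) All four lie within $h$ of the center, and their third coordinates lie within $n^{-\iota}h$ of that of the center.

(b) In the first two coordinates, $z_1,z_2,z_3$ span a triangle of area at least $h^2/10$ that contains $z_4$. Let $\pi_1,\pi_2,\pi_3$ be the barycentric coordinates of $z_4$, and put $D(\phi)=\phi_4-\sum_{i\le3}\pi_i\phi_i$.

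(c) $\theta\le D(Z^3)\le2\theta$, $\ |D(Z^*)|\ge n^{-\iota}$ and $D(\epsilon)=2$.

The restrictions on the $z_i$ have probability of order $n^{-15\iota}\theta/h$. Given the $z_i$, the last two requirements have probability bounded below, because $Z^*$ has a continuous conditional law of scale $n^{-\iota/2}$. The expected number of bad cubes is therefore of order $n^{4/7-0.55-19\iota}\to\infty$. By the multinomial formula, two given cubes are both bad with probability $1+o(1)$ times the product of their probabilities, uniformly in the pair. Chebyshev's inequality shows that a bad cube exists with probability tending to one.

If there is none, take $\tilde B=B_0$. Otherwise select one, define $\sigma$ by $D(Z^3)+\sigma D(Z^*)=n^{-10}$, and take $\tilde B=B_0+\sigma b_*e_3^T$, where $e_3=(0,0,1)^T$. Then $|\sigma|\le2\theta n^\iota=o(n^{-1/2})$.

In the local fit at $j=1$, the four points have weights bounded below. All other points together have weight $O(ne^{-cn^{2\iota}})$. The affine interpolant of the four responses has slope $O(n^{10})$, so its weighted sum of squares tends to zero. The least squares residuals at the four points are therefore $o(1)$. Applying $D$ to them, and using $D(y)\to2$, gives $e_3^T\tilde b_1\sim2n^{10}$. By (a) and (b), the other two entries of $\tilde b_1$ are $O(h^{-1}+n^{10-\iota})$. Hence
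$$\tilde b_1/\|\tilde b_1\|\to e_3,\qquad \mathrm{tr}\,W_n\ge cn^{-1}h^2\|\tilde b_1\|^2\to\infty .$$

Suppose that a local minimizer $\hat\beta$ satisfies the conclusions of (ii) and (iii). With probability tending to one, $\hat B=B_0R+b_*v^T$ with $R=O_P(1)$ and $v=O_P(n^{-1/2})$. On the segment from $\hat\beta$ to $\tilde\beta$, the loss is convex and the penalty has Lipschitz constant $O(\lambda_n)$. Local minimality and the bound $|y_i|\le2$ thus give
$$L_n(\hat\beta)\le L_n(\tilde\beta)+O_P(1)=O_P(n).$$
So the four residuals of the fit $j=1$, evaluated at $\hat B$, are $O_P(\sqrt n)$. Applying $D$ to them gives
$$\tilde b_1^Tv\,D(Z^*)=O_P(\sqrt n+\theta\|\tilde b_1\|),$$
whence $\sqrt n\,e_3^Tv\to0$ in probability. But (iii), with $G_1=0$ and $\mathrm{cov}(G_2)=W_{11}$, gives $\sqrt n\,v$ a nondegenerate normal limit. This is a contradiction. $\square$
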